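\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newcommand{\Dtr}{D_{\mathrm{tr}}^k}
\newcommand{\Dval}{D_{\mathrm{val}}^k}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}

\title{ScaleBiO Revisited: A Short Convergence Proof\\ for First-Order Bilevel Data Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order bilevel methods can learn the weights of training data sources for large language models. ScaleBiO, due to Pan et al., is such a method, and its main theorem bounds the expected squared hypergradient after $K$ iterations by $\cO(K^{-2/7})$. The original argument imports regularity results for a penalized value function and balances three coupled recursions in a weighted Lyapunov function. This paper gives a short, self-contained proof that uses neither. We show that $\sqrt K$ consecutive iterations act as one inexact gradient step on the bilevel objective. The ingredients are one Taylor expansion, the contraction of stochastic gradient descent toward a fixed point, and the descent lemma. The proof keeps the algorithm, assumptions, step-size schedule and rate, and removes the restrictions on the step-size constants. It also closes a gap: the last estimate of the original argument contains a term of order $K^{-1/7}$.
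\end{abstract}

\section{Introduction}

The mixture of data sources used for training strongly affects a language model. Choosing this mixture to minimize a validation loss is an instance of bilevel optimization,
\begin{align}\label{P:bilevel}
\min_{\lambda}\ \cL(\lambda)=L_1(\lambda,w_*(\lambda))
\qquad\text{s.t.}\qquad
w_*(\lambda)=\arg\min_w L_2(\lambda,w).
\end{align}
Here $\lambda$ encodes the mixture, $w$ is the model, $L_1$ is the validation loss and $L_2$ is the training loss. The hypergradient $\nabla\cL$ involves the inverse Hessian of $L_2$, which is too expensive for large models. ScaleBiO \citep{pan2024} avoids it with a penalty method. It keeps two copies of the model, updates one random block of each per iteration, and uses only stochastic gradients.

Theorem~1 of \citet{pan2024} states that ScaleBiO achieves $\E\|\nabla\cL\|^2=\cO(K^{-2/7})$. Its proof follows two inner iterates as they chase two moving minimizers, and charges their errors at every iteration. This takes several pages of coupled inequalities, on top of six lemmas that are stated without proof. We ask:
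\begin{center}
\textit{Can the guarantee be proved as if the outer variable were standing still?}
\end{center}
It can, if the iterations are grouped into windows of length $\sqrt K$. Our contributions are the following.
\begin{itemize}
\item We prove the theorem from first principles. No result of the bilevel literature is used as a black box, and the penalized value function never enters the proof.
\item We obtain a slightly stronger statement. The step-size constants may be any positive numbers, and $L_1$ need not be twice differentiable.
\item We identify a gap in the original calculation and explain why retuning its Lyapunov function cannot repair it (Section~\ref{sec:discussion}). In our proof, the error responsible for the gap telescopes.
\end{itemize}

\section{Related Work}

\begin{table}[t]
\small\centering
\renewcommand\arraystretch{1.25}
\begin{tabularx}{\linewidth}{lXX}
\toprule
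Analysis & Algorithm & Main tools\\ \midrule
\citet{kwon2023} & growing penalty, inner step $k^{-4/7}$ & weighted potential, smooth penalized minimizer\\
\citet{chen2025} & inner loops, large batches & smooth penalized value function\\
\citet{chen2026} & projection and momentum & smooth penalized value function, coupled tracking recursions\\
\citet{pan2024} & ScaleBiO, inner step $K^{-3/7}$ & smooth penalized value function, weighted Lyapunov function\\ \midrule
This paper & ScaleBiO, inner step $K^{-3/7}$ & one Taylor expansion per window\\
\bottomrule
\end{tabularx}
\caption{Analyses of first-order penalty methods. The inner step is the coefficient of $\nabla_wL_2$ in the inner updates.}
\label{tab:compare}
\end{table}

\subsection{Bilevel Optimization}
The formula for $\nabla\cL$ and its Lipschitz continuity are standard \citep{ghadimi2018}. \citet{kwon2023} proved the rate $\tilde\cO(K^{-2/7})$ for a fully first-order stochastic method, assuming also that $\nabla_\lambda L_1$ and $\nabla_\lambda L_2$ are bounded and that $\nabla^2L_1$ is Lipschitz. Our Lemma~\ref{lem:taylor} adapts the Taylor estimate behind their Lemma~3.1 to two inexact inner variables and a fixed base point. \citet{wang2023} studied the minimax form that ScaleBiO uses, and its block updates follow \citet{nesterov2012}.

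\citet{chen2025} showed that the penalized value function is smooth uniformly in the penalty. This is the main result imported by \citet{pan2024}. Faster rates are available for methods with inner loops \citep{chen2025}, or with projection and momentum \citep{chen2026}. These results concern other algorithms or step sizes (Table~\ref{tab:compare}), and we know of no other proof of the ScaleBiO theorem.

\subsection{Two-Time-Scale Averaging}
Freezing a slow variable on short time intervals is the averaging technique of \citet{khasminskii1968}. Summing a fast recursion so that its linear error telescopes is the idea behind the analysis of \citet{polyak1992}. \citet{konda2004} decoupled the two time scales for linear recursions. Closest to our setting, \citet{han2024} and \citet{sarkar2026} obtain finite-time decoupling for nonlinear recursions, the latter by the same kind of telescoping. Both assume a contractive slow recursion and fourth moments of the noise. We combine freezing with telescoping to treat a nonconvex outer objective and a large penalty, using second moments only.

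\section{Methods}
We recall the problem and the algorithm, state the two lemmas that carry the argument, and then state the theorem.

\subsection{Problem Formulation}
We consider \eqref{P:bilevel} with $\lambda\in\R^m$ and $w\in\R^d$. The coordinates of $\R^d$ are partitioned into $J$ blocks, and $\Pi_j$ is the orthogonal projection onto block $j$. The symbols $\nabla_\lambda$ and $\nabla_w$ denote gradients in the first and second arguments, and $\nabla$ is the joint gradient. Algorithm~\ref{alg} is Algorithm~1 of \citet{pan2024} in this notation.

\begin{algorithm}[t]
\caption{ScaleBiO \citep{pan2024}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} penalty $\alpha$, step sizes $\eta_u,\eta_w,\eta_\lambda$, starting state $z_0=(\lambda_0,u_0,w_0)$
\FOR{$k=0,\dots,K-1$}
\STATE Draw uniform $j_k,r_k\in\{1,\dots,J\}$ and minibatches $\Dtr,\Dval$, independently of each other and of the past
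\STATE $u_{k+1}=u_k-\alpha\eta_u\,\Pi_{j_k}\nabla_wL_2(\lambda_k,u_k;\Dtr)$
\STATE $w_{k+1}=w_k-\eta_w\,\Pi_{r_k}\big(\nabla_wL_1(\lambda_k,w_k;\Dval)+\alpha\nabla_wL_2(\lambda_k,w_k;\Dtr)\big)$
\STATE $\lambda_{k+1}=\lambda_k-\eta_\lambda\big(\nabla_\lambda L_1(\lambda_k,w_k;\Dval)+\alpha\nabla_\lambda L_2(\lambda_k,w_k;\Dtr)-\alpha\nabla_\lambda L_2(\lambda_k,u_k;\Dtr)\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass:smooth}
The function $L_1$ is $\ell_{10}$-Lipschitz in $w$ and has an $\ell_{11}$-Lipschitz gradient. The function $L_2$ is $\mu_2$-strongly convex in $w$ and has an $\ell_{21}$-Lipschitz gradient and an $\ell_{22}$-Lipschitz Hessian.
\end{assumption}

\begin{assumption}\label{ass:noise}
The objective $\cL$ is bounded below. The minibatches are identically distributed across iterations. At each point, the minibatch gradients of $L_1$ and $L_2$ are unbiased and have variance at most $\sigma^2$.
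\end{assumption}

Both assumptions hold throughout. Assumption~\ref{ass:noise} records conditions that \citet{pan2024} use in their proof (their Appendix~D). In their notation, $\sigma^2=\max\{\sigma_1^2,\sigma_2^2\}/B$ for batch size $B\ge1$. We use their schedule
\begin{align}\label{eq:schedule}
\alpha=K^{1/7},\qquad \eta_u=\eta_w=\frac{\eta_0}{K^{4/7}},\qquad \eta_\lambda=\frac{\eta_0^\lambda}{K^{5/7}}.
\end{align}

The letter $C$ denotes a constant that depends only on $\ell_{10},\ell_{11},\ell_{21},\ell_{22},\mu_2,\sigma,J,\eta_0,\eta_0^\lambda$ and may change from line to line. It never depends on $K$ or on the starting state. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. The phrase ``for large $K$'' means for $K\ge C$. Finally, $\rms{Y}=(\E\|Y\|^2)^{1/2}$.

\subsection{Fully First-order Hypergradient Method}
For a state $z=(\lambda,u,w)$, define
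\[
G(z)=\begin{pmatrix}G_\lambda(z)\\ G_w(z)\end{pmatrix}
=\nabla L_1(\lambda,w)+\alpha\big(\nabla L_2(\lambda,w)-\nabla L_2(\lambda,u)\big).
\]
A uniformly random block projection has mean $I/J$, and $\eta_u=\eta_w$. Hence both components of $G$ are drifts of the algorithm:
\begin{align}\label{eq:drift}
\begin{aligned}
\E[\lambda_{k+1}-\lambda_k\mid z_k]&=-\eta_\lambda G_\lambda(z_k),\\
\E[(w_{k+1}-u_{k+1})-(w_k-u_k)\mid z_k]&=-\tfrac{\eta_w}{J}\,G_w(z_k).
\end{aligned}
\end{align}
The inner updates are block stochastic gradient steps of size $\gamma=\alpha\eta_w$, on $L_2$ for $u$ and on $L_2+L_1/\alpha$ for $w$. Suppose that $\alpha\ge2\ell_{11}/\mu_2$, which holds for large $K$. Then both functions are $\mu$-strongly convex in $w$ and have $\ell$-Lipschitz gradients, where $\mu=\mu_2/2$ and $\ell=\ell_{11}+\ell_{21}$. Let $w_*^\alpha(\lambda)$ minimize $(L_2+L_1/\alpha)(\lambda,\cdot)$. We call
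\[
z_*(\lambda)=\big(\lambda,\,w_*(\lambda),\,w_*^\alpha(\lambda)\big)
\]
the \emph{anchor} at $\lambda$. With the Hessians evaluated at $(\lambda,w_*(\lambda))$, put
\[
A(\lambda)=\nabla^2_{\lambda w}L_2\,(\nabla^2_{ww}L_2)^{-1},\qquad P(\lambda)=\begin{pmatrix}I&-A(\lambda)\end{pmatrix}.
\]

\begin{lem}\label{lem:taylor}
For large $K$, any $\bar\lambda$ and any state $z$, the distance $\rho=\|z-z_*(\bar\lambda)\|$ satisfies
\begin{align}
\|P(\bar\lambda)G(z)-\nabla\cL(\bar\lambda)\|&\lesssim 1/\alpha+\alpha\min\{\rho,\rho^2\},\label{eq:taylor}\\
\|G_\lambda(z)-\nabla\cL(\bar\lambda)\|&\lesssim 1/\alpha+\alpha\rho.\label{eq:crude}
\end{align}
\end{lem}
Since $PG=G_\lambda-AG_w$, the lemma says that the first-order part of the error in $G_\lambda$ is a fixed matrix times $G_w$. By \eqref{eq:drift}, the expectation of $G_w$ telescopes over time.

\subsection{Proposed Analysis}
We cut the run into windows of $N=\lceil\sqrt K\rceil$ iterations and use one anchor per window. A window is longer than the relaxation time $1/\gamma\asymp K^{3/7}$ of the inner variables, but short enough that $\lambda$ barely moves. Let $h=N\eta_\lambda$ be the total outer step in a window. In terms of $s=K^{-1/14}$, the target rate is $s^4$, and
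\begin{align}\label{eq:scales}
\alpha=s^{-2},\quad \gamma\asymp s^6,\quad \eta_\lambda\asymp s^{10},\quad N\asymp s^{-7},\quad N\eta_w\asymp s,\quad h\asymp s^3.
\end{align}
For a state $z=(\lambda,u,w)$, define
\[
g(z)=\|\nabla\cL(\lambda)\|,\qquad e(z)=\|z-z_*(\lambda)\|,\qquad R(z)=s^2+s\,g(z)+e(z)/s.
\]
The single quantity $R$ controls every error in a window.

\begin{lem}[A window is an inexact gradient step]\label{lem:window}
For large $K$ and any starting state $z_0$, with $R=R(z_0)$,
\begin{itemize}
\item[(a)] $\rms{\lambda_k-\lambda_0}\lesssim s^2R$ for $0\le k\le N$;
\item[(b)] $\rms{e(z_N)}\lesssim s^3+s^2R$;
\item[(c)] $\big\|\E[\lambda_N-\lambda_0]+h\nabla\cL(\lambda_0)\big\|\lesssim hR$.
\end{itemize}
\end{lem}

\subsection{Theoretical Results}
The initialization enters the final bound through
\[
M=1+\cL(\lambda_0)-\inf\cL+\|u_0-w_*(\lambda_0)\|^2+\|w_0-w_*(\lambda_0)\|^2.
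\]

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:noise} hold, and fix any $\eta_0,\eta_0^\lambda>0$. For every $K\ge1$, Algorithm~\ref{alg} with the schedule \eqref{eq:schedule} satisfies
\[
\E\|\nabla\cL(\tilde\lambda)\|^2=\frac1K\sum_{k=1}^K\E\|\nabla\cL(\lambda_k)\|^2\le\frac{CM}{K^{2/7}},
\]
where $\tilde\lambda$ is drawn uniformly from $\lambda_1,\dots,\lambda_K$.
\end{thm}
This contains Theorem~1 of \citet{pan2024}, which further requires $\alpha\ge\ell_{11}/\mu_2$, upper bounds on $\eta_0$ and $\eta_0^\lambda$, and a lower bound on $\eta_0/\eta_0^\lambda$. In particular, $\cO(\epsilon^{-7})$ iterations with constant batch size give $\E\|\nabla\cL(\tilde\lambda)\|^2\le\epsilon^2$. Appendix~\ref{app:lemmas} proves Lemma~\ref{lem:taylor} and the standard facts we need. Appendix~\ref{app:proof} proves Lemma~\ref{lem:window} and the theorem.

\section{Discussion}\label{sec:discussion}

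\paragraph{What Becomes Unnecessary?}
The original proof descends on the penalized value function
\[
\Gamma^\alpha(\lambda)=\min_w\max_u\big\{L_1(\lambda,w)+\alpha\big(L_2(\lambda,w)-L_2(\lambda,u)\big)\big\}.
\]
It therefore needs a bound on $\nabla^2\Gamma^\alpha$ that is uniform in $\alpha$, which \citet{chen2025} obtain by comparing the Jacobians of $w_*^\alpha$ and $w_*$. It also needs a uniform bound on the initial gap of $\Gamma^\alpha$. We descend on $\cL$ and never differentiate $w_*^\alpha$. The original proof then chooses two Young parameters and solves a system of inequalities for two Lyapunov weights, which leads to its conditions on the step-size constants. In our proof, each feedback term carries a positive power of $s$ and is absorbed for large $K$, so there is nothing to tune.

\paragraph{Why Not Bound Each Iteration Separately?}
Appendix~D of \citet{pan2024} sets $\eta_u\asymp K^{-a}$, $\eta_\lambda\asymp K^{-b}$ and $\alpha=K^c$. Its bound on $\E\|\nabla\cL(\tilde\lambda)\|^2$, just before the exponents are chosen, contains a term of order
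\[
K^b\cdot\frac{K^{2c}K^{-2a}}{K^{b-a-c}}\cdot\frac{\sigma_2^2}{B}=K^{3c-a}\,\frac{\sigma_2^2}{B}.
\]
For $a=4/7$ and $c=1/7$ the exponent is $-1/7$, whereas the next display there reports $-2/7$.

The loss comes from charging $\alpha^2\|u_k-w_*(\lambda_k)\|^2$ at every iteration, and that quantity really is this large. Take $d=J=1$, $L_2=w^2/2$ and $u_0=0$, with additive gradient noise of unit variance. Then $\E u_k^2=\gamma(1-(1-\gamma)^{2k})/(2-\gamma)$, so the average of $\alpha^2\E u_k^2$ over $k\le K$ is asymptotic to $\eta_0K^{-1/7}/2$. No choice of Lyapunov weights changes this. The stated rate nevertheless holds, because the first-order effect of the inner error on $\lambda$ cancels over time.

\section{Conclusion}
Over $\sqrt K$ iterations, ScaleBiO performs one inexact gradient step on the bilevel objective. This gives an elementary and complete proof of its $\cO(K^{-2/7})$ guarantee, for the original schedule and arbitrary step-size constants.

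\section*{Limitations}
Like the original statement, Theorem~\ref{thm:main} does not make the dependence on the condition number or on $J$ explicit. It concerns Algorithm~\ref{alg} as written, with unconstrained $\lambda$ and a strongly convex inner problem. It does not cover the Adam updates and nonconvex training losses used in practice.

\appendix

\section{Important Lemmas}\label{app:lemmas}

The first lemma collects standard facts \citep[see][for (i) and (ii)]{ghadimi2018,kwon2023}. We include the proofs.

\begin{lem}\label{lem:basic}
\begin{itemize}
\item[(i)] For large $K$, the map $z_*$ is $C$-Lipschitz and $\|w_*^\alpha(\lambda)-w_*(\lambda)\|\lesssim1/\alpha$.
\item[(ii)] We have $\|A(\lambda)\|\lesssim1$ and $\nabla\cL(\lambda)=P(\lambda)\nabla L_1(\lambda,w_*(\lambda))$, and $\nabla\cL$ is $C$-Lipschitz.
\item[(iii)] For all $K\ge1$ and $k\ge0$, the state $z_k$ is square integrable and $\E\|\nabla\cL(\lambda_k)\|^2\le C^{k+1}M$.
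\end{itemize}
\end{lem}

\begin{proof}
(i) Let $\phi$ be $L_2$ or $L_2+L_1/\alpha$. By strong convexity, any $y$ is within $\|\nabla_w\phi(\lambda,y)\|/\mu$ of the minimizer of $\phi(\lambda,\cdot)$. If $y$ minimizes $\phi(\lambda',\cdot)$, this bound is at most $\ell\|\lambda-\lambda'\|/\mu$. If $y=w_*(\lambda)$ and $\phi=L_2+L_1/\alpha$, it is at most $\ell_{10}/(\alpha\mu)$.

(ii) Clearly $\|A\|\le\ell_{21}/\mu_2$. The implicit function theorem, applied to $\nabla_wL_2(\lambda,w_*(\lambda))=0$, shows that $w_*$ has Jacobian $-A^\top$. So $w_*$ is Lipschitz, and the chain rule gives
\[
\nabla\cL=\nabla_\lambda L_1-\nabla^2_{\lambda w}L_2\,(\nabla^2_{ww}L_2)^{-1}\,\nabla_wL_1\quad\text{at }(\lambda,w_*(\lambda)).
\]
The first term is Lipschitz in $\lambda$. The second is a product of three bounded Lipschitz factors; for the inverse, use $H_1^{-1}-H_2^{-1}=H_1^{-1}(H_2-H_1)H_2^{-1}$.

(iii) As $\cL$ is smooth and bounded below, $\|\nabla\cL(\lambda_0)\|^2\lesssim M$. By (ii), also $\|\nabla L_1(\lambda_0,w_*(\lambda_0))\|^2\lesssim M$. At $z^\circ=(\lambda_0,w_*(\lambda_0),w_*(\lambda_0))$, the exact $L_2$ terms in all three updates vanish or cancel. Put $V_k=M+\|z_k-z^\circ\|^2$. All coefficients in the updates are at most $C$, so the Lipschitz and variance bounds give $\E[\|z_{k+1}-z_k\|^2\mid z_k]\lesssim V_k$. Thus $\E V_{k+1}\le C\,\E V_k$. The claim follows from $V_0\le2M$ and $\|\nabla\cL(\lambda_k)\|^2\lesssim V_k$.
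\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
Write $p=(\bar\lambda,w_*(\bar\lambda))$, $P=P(\bar\lambda)$ and $\bar z=z_*(\bar\lambda)$. By Lemma~\ref{lem:basic}(i), both $(\lambda,u)$ and $(\lambda,w)$ are within $r=\rho+C/\alpha$ of $p$. Taylor expansion at $p$ gives
\[
\Big\|G(z)-\nabla L_1(p)-\alpha\nabla^2L_2(p)\begin{pmatrix}0\\ w-u\end{pmatrix}\Big\|
\le\ell_{11}r+\alpha\ell_{22}r^2\lesssim1/\alpha+\alpha\rho^2,
\]
where we used $2r\le1/\alpha+\alpha r^2$. The bounded matrix $P$ sends $\nabla L_1(p)$ to $\nabla\cL(\bar\lambda)$. It sends the Hessian term to zero, because $\nabla^2_{\lambda w}L_2-A\nabla^2_{ww}L_2=0$ at $p$. Hence
\[
\|PG(z)-\nabla\cL(\bar\lambda)\|\lesssim1/\alpha+\alpha\rho^2.
\]
At the anchor, the two optimality conditions give $G_w(\bar z)=0$. So $G_\lambda(\bar z)=PG(\bar z)$, and this vector is within $C/\alpha$ of $\nabla\cL(\bar\lambda)$ by the case $\rho=0$. Since $G$ is $C\alpha$-Lipschitz, both $G_\lambda(z)$ and $PG(z)$ are within $C(1/\alpha+\alpha\rho)$ of $\nabla\cL(\bar\lambda)$. This proves \eqref{eq:crude} and the remaining half of \eqref{eq:taylor}.
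\end{proof}

The next lemma is the usual contraction of stochastic gradient descent, measured from the fixed anchor $z_*(\lambda_0)$. Define
\[
\rho_k=\|z_k-z_*(\lambda_0)\|,\qquad X=\max_{0\le k\le N}\rms{\lambda_k-\lambda_0},\qquad q=1-\frac{\mu\gamma}{4J}.
\]

\begin{lem}\label{lem:sgd}
For large $K$ and $0\le k\le N$, we have $\rms{\rho_k}\lesssim q^k\rho_0+s^3+X$.
\end{lem}

\begin{proof}
Take $K$ large enough that $\gamma\le\mu/(2\ell^2)$; then $0<q<1$. Let $(y_k,\phi)$ be $(u_k,L_2)$ or $(w_k,L_2+L_1/\alpha)$, and let $\bar y$ minimize $\phi(\lambda_0,\cdot)$. Put $a_k=\|y_k-\bar y\|$, $b_k=\|\lambda_k-\lambda_0\|$ and $v=\nabla_w\phi(\lambda_k,y_k)$. Strong convexity and smoothness give
\[
2\langle v,y_k-\bar y\rangle\ge2\mu a_k^2-2\ell a_kb_k\ge\mu a_k^2-\frac{\ell^2}{\mu}b_k^2,
\qquad
\gamma\|v\|^2\le\frac\mu2(a_k^2+b_k^2).
\]
The minibatch estimate of $v$ has variance at most $4\sigma^2$. Averaging over the block and the minibatch,
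\[
\E[a_{k+1}^2\mid z_k]\le a_k^2-\frac{2\gamma}J\langle v,y_k-\bar y\rangle+\frac{\gamma^2}J\big(\|v\|^2+4\sigma^2\big)
\le q^2a_k^2+C\gamma(\gamma+b_k^2).
\]
Since $1-q^2\asymp\gamma\asymp s^6$, iterating gives $\E a_k^2\le q^{2k}a_0^2+C(s^6+X^2)$. Now add the bounds for $u$ and $w$ to $\E b_k^2\le X^2$.
\end{proof}

\section{Proofs of Lemma~\ref{lem:window} and Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
We use the scales \eqref{eq:scales} throughout. The definition of $R$ gives
\[
s^2\le R,\qquad s\,g(z_0)\le R,\qquad \rho_0=e(z_0)\le sR.
\]

(a) By \eqref{eq:drift}, $\lambda_{k+1}-\lambda_k=-\eta_\lambda(G_\lambda(z_k)+\zeta_k)$, where the $\zeta_k$ are martingale differences with $\rms{\zeta_k}\le3\alpha\sigma$. Their orthogonality, \eqref{eq:crude} with $\bar\lambda=\lambda_0$, and Lemma~\ref{lem:sgd} give
\begin{align*}
X&\le h\max_{k<N}\rms{G_\lambda(z_k)}+3\alpha\sigma\eta_\lambda\sqrt N\\
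&\lesssim s^3\big(g(z_0)+s^2+s^{-2}(\rho_0+s^3+X)\big)+s^{9/2}
\ \lesssim\ s^2R+sX.
\end{align*}
By Lemma~\ref{lem:basic}(iii), $X$ is finite. For large $K$ the last term can therefore be absorbed, and $X\lesssim s^2R$.

(b) Substituting (a) into Lemma~\ref{lem:sgd} gives
\begin{align}\label{eq:rho}
\rms{\rho_k}\lesssim s^3+c_k,\qquad\text{where } c_k=(q^k+s)\,sR.
\end{align}
The sequence $c_k$ decreases, and $\frac1N\sum_{k<N}q^k\le\frac1{N(1-q)}\lesssim s$. Hence
\begin{align}\label{eq:c}
c_N\le\frac1N\sum_{k<N}c_k\lesssim s^2R.
\end{align}
Since $z_*$ is Lipschitz, $e(z_N)\le\rho_N+C\|\lambda_N-\lambda_0\|\lesssim\rho_N$. So (b) follows from \eqref{eq:rho} and \eqref{eq:c}.

(c) Let $\bar G=\frac1N\sum_{k<N}\E G(z_k)$. Summing \eqref{eq:drift} over the window gives
\[
\E[\lambda_N-\lambda_0]=-h\bar G_\lambda,\qquad
\E[(w_N-u_N)-(w_0-u_0)]=-\frac{N\eta_w}J\,\bar G_w.
\]
The left side of the second identity has norm at most $2\E\|z_N-z_0\|\le2(\rho_0+\E\rho_N)\lesssim sR$. As $N\eta_w\asymp s$, we obtain $\|\bar G_w\|\lesssim R$.

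Next, $\E\min\{\rho_k,\rho_k^2\}\lesssim c_k+s^6$. Indeed, \eqref{eq:rho} gives $\E\rho_k\lesssim c_k$ if $c_k\ge s^3$, and $\E\rho_k^2\lesssim s^6$ otherwise. Averaging \eqref{eq:taylor} with $\bar\lambda=\lambda_0$ and using \eqref{eq:c},
\[
\|P(\lambda_0)\bar G-\nabla\cL(\lambda_0)\|\lesssim s^2+s^{-2}(s^2R+s^6)\lesssim R.
\]
Since $\bar G_\lambda=P(\lambda_0)\bar G+A(\lambda_0)\bar G_w$, we conclude that $\|\bar G_\lambda-\nabla\cL(\lambda_0)\|\lesssim R$. This is (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:basic}(iii) covers $K\le C$, so let $K$ be large. For the analysis, continue the algorithm with the same parameters up to iteration $N^2$, and note that $K\le N^2\le4K$. Let $g_i,e_i,R_i$ be the values of $g,e,R$ at $z_{iN}$, and set
\[
S_g=\frac1N\sum_{i=0}^{N-1}\E g_i^2,\qquad S_R=\frac1N\sum_{i=0}^{N-1}\E R_i^2.
\]
Both are finite by Lemma~\ref{lem:basic}. The states form a time-homogeneous Markov chain, so Lemma~\ref{lem:window} applies to window $i$ conditionally on $z_{iN}$.

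We now run the usual nonconvex descent argument \citep{ghadimi2013}, with one step per window. The smoothness of $\cL$ and parts (a) and (c) give
\begin{align*}
\E[\cL(\lambda_{(i+1)N})\mid z_{iN}]-\cL(\lambda_{iN})
&\le-hg_i^2+Chg_iR_i+Cs^4R_i^2\\
&\le-\frac h2g_i^2+ChR_i^2.
\end{align*}
Sum over $i$ and divide by $Nh\ge K\eta_\lambda=\eta_0^\lambda s^{-4}$ to get
\begin{align}\label{eq:Sg}
S_g\lesssim Ms^4+S_R.
\end{align}
Lemma~\ref{lem:basic}(i) gives $e_0^2\lesssim M$, and part (b) gives $\E e_{i+1}^2\lesssim s^6+s^4\E R_i^2$. By the definition of $R$ and then \eqref{eq:Sg},
\[
S_R\lesssim s^4+s^2S_g+s^{-2}\Big(\frac MN+s^6+s^4S_R\Big)\lesssim Ms^4+s^2S_R.
\]
For large $K$ this yields $S_R\lesssim Ms^4$, and hence $S_g\lesssim Ms^4$.

Finally, part (a) and the smoothness of $\cL$ give $\E\|\nabla\cL(\lambda_{iN+k})\|^2\lesssim\E g_i^2+s^4\E R_i^2$ for $1\le k\le N$. Therefore
\[
\frac1K\sum_{k=1}^K\E\|\nabla\cL(\lambda_k)\|^2\lesssim\frac{N^2}K\big(S_g+s^4S_R\big)\lesssim Ms^4=\frac M{K^{2/7}}.\qedhere
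\]
\end{proof}

\end{document}
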